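# Limits of fixed-dose antiviral treatments for acute infections in the host: a peak floor and a three-quarters law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target-cell-limited model of an acute infection, no treatment of finite duration leaves more than a critical amount $U^*$ of uninfected cells. Perez et al. proposed a fixed "Goldilocks" dose that approaches this ceiling, and turned to variable doses to lower the viral peak. We determine how far fixed doses can go when the peak must be small. We keep their three-state model, with impulsive doses of an infection inhibitor eliminated at rate $k$. Let $R>1$ be the untreated reproduction number. Let $h$ be a cap on the scaled viral load, smaller than a constant that depends on the patient and the dosing period. The least feasible cap is $(1+o(1))(R-1)k$ as $k\to0$. For caps exceeding this floor by a fixed factor, the least relative gap to $U^*$ is $\exp(-\Theta(h^{3/4}/k))$. If viral rebounds are forbidden, it is $\Theta(k)$. The lower bounds hold for every dose, starting time, duration and inoculum. The matching treatments consist of a single dose. They require a sufficiently small inoculum and a free choice of the time and size of that dose.

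*Keywords:* In-host acute infection model, Impulsive dosing, Drug washout, Performance limits, Adiabatic invariant.

## 1. Introduction

The target-cell-limited model is a standard description of acute viral infections in the host [1]. Its equilibria form a half-line, and only those with at most $U^*$ uninfected cells are stable [2, 3]. Perez et al. [4] deduced that every treatment that is eventually stopped ends with $U_\infty\le U^*$. They then studied *single interval treatments*, in which one fixed dose is repeated periodically for a finite time. Treating the drug effect as constant, they identified a Goldilocks dose for which $U_\infty$ approaches $U^*$ as the treatment is prolonged. This dose also fixes the viral peak, so they used a second dose level to reduce it.

A later work [5] designs fixed-dose and variable-dose therapies by optimization and compares them in simulations. For the related SIR model, optimal interventions are known for the final size [6, 7] and for the peak [8], and the two criteria are compared in [9]. Those interventions can be removed instantly, whereas a drug leaves the body at its own rate. Analytical results that include pharmacokinetics exist for the eradication of bacteria [10], where no ceiling like $U^*$ is involved. We know of no sharp bounds on what single interval treatments can achieve under a peak constraint.

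Here we obtain such bounds. Let $k$ be the elimination rate, $\beta$ the infection rate, $R=U_0/U^*>1$, and $G=1-U_\infty/U^*$ the gap to the ceiling. Impose $\beta V(t)\le h$ at all times, where $h$ is small in terms of the patient and the dosing period. The least feasible cap is asymptotic to $(R-1)k$ as $k\to0$. For $h\ge(1+\theta)(R-1)k$, with $\theta>0$ fixed, the best single interval treatments satisfy

$$\ln\frac1G\asymp\frac{h^{3/4}}{k}\quad\text{if rebounds are allowed},\qquad G\asymp k\quad\text{if they are not}.$$

The lower bounds on the peak and the gap hold for every inoculum. The constructions need a small inoculum and use one suitably timed dose. We neither average the dosing nor eliminate the fast viral variable.

The exponent $3/4$ has a simple origin. Under a small cap, almost no cells are lost while doses are being given, so the outcome is decided during the washout. In that phase the system has an exact solution. Nearby trajectories oscillate around it like a ball bouncing under a gravity proportional to the drug efficacy $\eta$. The oscillations of the reproduction number have amplitude at most of order $\sqrt h\,\eta^{1/3}$, while the remaining distance to $U^*$ is of order $\eta$. A wave can therefore end at $U^*$ only once $\eta$ has fallen to order $h^{3/4}$. The drug exposure then left to clear the virus is of order $h^{3/4}/k$.

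Several ingredients are classical. Conservative oscillators of this type appear in epidemic and laser models [11, 12], and the scaling of the amplitude is the usual adiabatic one [13]. Delayed outbreaks in slow–fast systems, and their control, are studied in [14, 15]. Floquet theory was applied to periodic antiviral therapy in [16]. Our rebound-free trajectory is obtained by the Hartman–Wintner argument for monotone solutions [17, Ch. XIV]. All the estimates that we need are proved below.

Section 2 recalls the model and Section 3 characterizes the washout. Section 4 contains the control results, Section 5 a numerical example, and Section 6 the conclusions. Two longer proofs are deferred to the appendices.

### 1.1. Notation

The letter $C$ denotes positive constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. Constants depend only on the parameters $R,c,\delta,T$ of Section 2, and on $\theta$ or $\kappa$ in statements that involve them. They never depend on $k$, $h$, the inoculum or the treatment. "Small" means smaller than a positive constant of this kind.

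We put $\phi(s)=e^s-1-s$. For all real $s$,

$$|s|\le1+\phi(s),\qquad e^s\le2+2\phi(s),\qquad \phi(s)\le s(e^s-1),\qquad s^2\lesssim\phi(s)(1+\phi(s)).\tag{1.1}$$

## 2. Review of the UIV model with PK and PD

Following [4], uninfected cells $U$, infected cells $I$ and virus $V$ satisfy

$$\dot U=-\beta(1-\eta)UV,\qquad \dot I=\beta(1-\eta)UV-\delta I,\qquad \dot V=pI-cV,$$

with $(U,I,V)(0)=(U_0,0,\epsilon)$ and $\epsilon>0$. The efficacy is $\eta=D/(D+EC_{50})$. The drug amount $D$ is zero before the first dose, jumps at each dose, and otherwise obeys $\dot D=-kD$. The rate $k>0$ is called $\delta_D$ in [4]. The critical value is $U^*=c\delta/(\beta p)$, and we assume $R:=U_0/U^*>1$.

**Definition 2.1 (Single interval treatment).** Fix a period $T>0$. A single interval treatment gives the same dose $u>0$ at times $t_i,t_i+T,\dots,t_f$, where $0\le t_i\le t_f<\infty$. It is a *single dose* if $t_f=t_i$.

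We let $t_i$ be any nonnegative real number, instead of a multiple of $T$, and put no upper limit on $u$. Our constructions use this freedom in $t_i$, and doses close to $(R-1)EC_{50}$.

Introduce

$$x=\frac U{U^*},\qquad w=\frac{\beta pI}{c},\qquad z=\beta V,\qquad d=\frac D{EC_{50}},\qquad S=\frac{x}{1+d}.$$

Then $S$ is the current reproduction number, $\eta=d/(1+d)$, and

$$\dot x=-Sz,\qquad \dot w=\delta(Sz-w),\qquad \dot z=c(w-z).\tag{2.1}$$

The *scaled peak* is $H=\sup_{t\ge0}z(t)$ and the *gap* is $G=1-x_\infty$. We also use

$$r=\frac wz,\qquad m=\frac w\delta+\frac zc,\qquad J=\phi(\ln x)+m.$$

Up to scaling, $J$ is the Lyapunov function of [4] centered at $U^*$.

**Property 2.2.** Every single interval treatment satisfies the following.

1. $0\le r\le R$, $m\asymp z$ and $\dot m=(S-1)z$.
2. For $t\ge t_f$, $\;J_\infty\le J(t)\le J_\infty(1+d(t))^{c/k}$.
3. $0<G<1$ and $G^2\le2J_\infty$. If $G\le1/2$, then $J_\infty\le G^2$.

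*Proof.* Since $\dot z\ge-cz$, we have $z>0$. Item 1 follows from (2.1), $r(0)=0$, $0<S\le R$ and

$$\dot r=\delta(S-r)-cr(r-1).\tag{2.2}$$

Differentiation gives $\dot J=-\eta z$, and $z\le cJ$. Item 2 follows because $\int_t^\infty\eta=k^{-1}\ln(1+d(t))$ for $t\ge t_f$.

The derivative of $x+m$ is $-z$. Hence $z$ is integrable, $x_\infty>0$, and $m$ converges, necessarily to $0$. If $x_\infty>1$, then $m$ would eventually increase, which is impossible. The case $x_\infty=1$ is excluded because $J_\infty>0$ by item 2. Finally, $J_\infty=\sum_{j\ge2}G^j/j$. ∎

## 3. Characterization of the washout

### 3.1. An exact solution

In this subsection $k\le\frac12\min(c,\delta)$. Put

$$r_*=1-\frac kc,\qquad S_*=\Big(1-\frac kc\Big)\Big(1-\frac k\delta\Big).$$

Substitution in (2.1) proves the following.

**Property 3.1 (Self-tapering solution).** While $\dot d=-kd$, the functions $x=S_*(1+d)$, $w=r_*kd$, $z=kd$ solve (2.1).

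Along this solution, the loss of target cells exactly compensates for the loss of drug. To measure deviations from it, let

$$M=\frac w\delta+\Big(1-\frac k\delta\Big)\frac zc,\qquad q(r)=\frac zM=\Big(\frac r\delta+\frac{1-k/\delta}{c}\Big)^{-1}.$$

At all times,

$$\dot M=(S-S_*)z-kM.\tag{3.1}$$

For $t\ge t_f$ define

$$\sigma=\ln\frac S{S_*},\qquad \xi=\ln\frac{q(r_*)M}{kd},\qquad y=r-r_*,\qquad \rho=\frac{q(r)}{q(r_*)},$$

and set $b=q(r_*)S_*$, $g=k\eta$ and $\ell=k(1-\eta)$. Then $\dot\eta=-\ell\eta$. Equations (2.1), (2.2) and (3.1) give

$$\dot\xi=b\rho(e^\sigma-1),\qquad \dot\sigma=g(1-\rho e^\xi),\qquad z=\rho kd\,e^\xi,\tag{3.2}$$

$$\dot y=\delta S_*(e^\sigma-1)-(\delta-k+cr)y,\qquad \dot z/z=cy-k.\tag{3.3}$$

By Property 2.2, $b\asymp\rho\asymp1$ and $M\asymp z$. Moreover, $1-\rho$ has the sign of $y$, and $|1-\rho|\lesssim|y|$.

### 3.2. Energy of the oscillations

Define $K=b\phi(\sigma)$, $P=g\phi(\xi)$, $E=K+P$ and $F=\sqrt E$. By (3.2),

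$$\dot E=-\ell P+bg(e^\sigma-1)(1-\rho).\tag{3.4}$$

Since $\sigma\le\ln(4R)$, we have $|e^\sigma-1|\lesssim F$.

**Lemma 3.2.** Let $k$ be small, $t_0\ge t_f$ and $d(t_0)\le R$. Put $\omega(t)=e^{-\delta(t-t_0)/4}$. For $t_0\le s\le t$,

$$|y(t)|+|1-\rho(t)|\lesssim F(t)+\omega(t),\tag{3.5}$$

$$F(t)\lesssim F(s)+k,\tag{3.6}$$

$$\frac{F(s)}{\sqrt{\eta(s)}}\lesssim\frac{F(t)}{\sqrt{\eta(t)}}+k\,\omega(s)\sqrt{\eta(s)}.\tag{3.7}$$

*Proof.* The function $F$ is the norm of the $C^1$ vector $(\operatorname{sgn}\sigma\sqrt K,\operatorname{sgn}\xi\sqrt P)$, so it is locally Lipschitz. By (3.3) and (3.4), almost everywhere,

$$-\tfrac\ell2F-Cg|y|\le\dot F\le Cg|y|,\qquad \tfrac{\mathrm d}{\mathrm dt}|y|\le C_1F-\tfrac\delta2|y|.$$

With $A=8C_1/\delta$ and $k$ small, these imply

$$\tfrac{\mathrm d}{\mathrm dt}(|y|-AF)\le-\tfrac\delta4(|y|-AF).$$

As $|y(t_0)|\le R$, (3.5) follows. Consequently,

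$$\dot F\le Cg(F+\omega),\qquad \frac{\mathrm d}{\mathrm dt}\frac F{\sqrt\eta}\ge-Cg\frac F{\sqrt\eta}-Ck\omega\sqrt\eta .$$

Since $\int_{t_0}^\infty g=\ln(1+d(t_0))\lesssim1$, Gronwall's inequality gives (3.6) and (3.7). ∎

The next lemma identifies the rate at which the energy decays. It is proved in Appendix 1.

**Lemma 3.3 (Adiabatic estimate).** Let $k$ and $\alpha>0$ be small, $t_0\ge t_f$ and $(R-1)/2\le d(t_0)\le R$. Suppose that $F\le\alpha\eta$ on $[t_0,t]$.

1. If $H\le h$ and $(R-1)k\le2h$, then $E(t)\lesssim(E(t_0)+h)\,\eta(t)^{2/3}$.
2. If $E(t_0)\ge\kappa k$ for a fixed $\kappa>0$, then $E(t)\gtrsim E(t_0)\,\eta(t)^{2/3}$.

### 3.3. The state at the beginning of the washout

A treatment with a small peak leaves almost all target cells in place, however long it lasts.

**Lemma 3.4.** Let $k>0$ be arbitrary. Consider a single interval treatment with $H\le h$, where $h$ is small. Let $t_0$ be the first time $t\ge t_f$ with $d(t)\le R-1$. Then:

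1. $S\le1+C\sqrt h$ on $[t_f,\infty)$.
2. $x(t_0)=R-O(\sqrt h)$ and $d(t_0)=R-1-O(\sqrt h)$.
3. If $(R-1)k\le2h$, then $E(t_0)\lesssim h$.

*Proof.* **Item 1.** After $t_f$ we have $\dot S/S\ge-z$. Thus $m+\phi(\ln S)$ is nondecreasing while $S>1$. Since $S\to x_\infty<1$, any time $t\geq t_f$ with $S(t)>1$ is followed by a first time $t'$ with $S(t')=1$. Hence $\phi(\ln S(t))\le m(t')\lesssim h$.

**Item 2.** Put $n=1+d$, with $n=1$ at negative times. Every dose except the last is followed by an equal one, so

$$n(t+T)\ge n(t)\qquad\text{for }t<t_f.\tag{3.8}$$

Let $\Delta=R-x(t_f)$. If $\Delta>0$, let $t_m<t_f$ be the time at which $x=x_m:=R-\Delta/2$. Let $\bar n$ be the $T$-periodic function equal to $n$ on $[t_m-T,t_m)$. By (3.8), $n\le\bar n$ on $[0,t_m)$ and $n\ge\bar n$ on $[t_m,t_f]$.

For $X>0$, replace $S$ by $X/\bar n(t)$ in the $(w,z)$ equations of (2.1). The resulting periodic linear system has a positive monodromy matrix. By the formula for $\dot m$, its Perron root is at most $1$ when $X=\inf\bar n$ and at least $1$ when $X=\sup\bar n$. Choose $X$ so that the root equals $1$. The adjoint system

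$$\dot a_1=\delta a_1-ca_2,\qquad \dot a_2=ca_2-\delta Xa_1/\bar n$$

then has a positive periodic solution. It satisfies $\dot a_1\le\delta a_1$, $\dot a_2\le ca_2$ and $\delta\int_0^Ta_1=c\int_0^Ta_2$. By periodicity we may therefore normalize it so that $a_1\asymp a_2\asymp1$.

Along the actual trajectory, $\mu=a_1w+a_2z$ satisfies $0\le\mu\lesssim h$ and

$$\dot\mu=\delta a_1\Big(1-\frac{Xn}{x\bar n}\Big)|\dot x|.$$

If $X\le x_m$, integration over $[0,t_m]$ gives

$$h\gtrsim\int_{x_m}^R(1-x_m/x)\,\mathrm dx\gtrsim\Delta^2.$$

If $X>x_m$, integration over $[t_m,t_f]$ gives

$$h\gtrsim\int_{R-\Delta}^{x_m}(x_m/x-1)\,\mathrm dx\gtrsim\Delta^2.$$

Thus $\Delta\lesssim\sqrt h$.

On $[t_f,t_0)$ we have $n\ge R$, so $-\dot m\ge(R/x-1)|\dot x|$. Integration gives $(x(t_f)-x(t_0))^2\lesssim h$, which proves the claim on $x(t_0)$. By item 1,

$$R\ge1+d(t_0)=x(t_0)/S(t_0)\ge R-C\sqrt h.$$

**Item 3.** Items 1 and 2 give $|\sigma(t_0)|\lesssim\sqrt h$, so $K(t_0)\lesssim h$. They also give $\sigma\le C\sqrt h$, and hence $\dot\xi\le C\sqrt h$, after $t_0$.

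On $[t_0,t_0+1/k]$ we have $g\asymp k$. There, $\dot\sigma\gtrsim k$ as long as $\rho e^\xi\le1/2$. So $\rho e^\xi\ge1/2$ at some time within $C\sqrt h/k$ of $t_0$. It follows that $\xi(t_0)\ge-C-Ch/k$. Also $ge^\xi\le z/\rho\lesssim h$. Therefore, at $t_0$,

$$P\le ge^\xi+g\max(0,-\xi)\lesssim h.\qquad∎$$

### 3.4. States reachable with a single dose

**Lemma 3.5.** Fix $\theta\in(0,1]$. There is a constant $\lambda\in(0,1]$ with the following property. Suppose that $h$ is small and

$$(1+\theta)(R-1)k\le h,\qquad \beta\epsilon\le\lambda ke^{-h/k}.\tag{3.9}$$

Let $\mathcal D=\{(\sigma_0,\xi_0):\phi(\sigma_0)+k\phi(\xi_0)\le\lambda h\}$. To each point of $\mathcal D$ there corresponds, continuously, a single dose $(t_i,u)$ such that:

1. $(\sigma,\xi)(t_i)=(\sigma_0,\xi_0)$ and $d(t_i)=R-1+O(\sqrt h)$.
2. $y(t_i)>0$, and $z\le z(t_i)$ on $[0,t_i]$.
3. $H\le h$.

*Proof.* The constants in this proof do not depend on $\lambda$. Follow the untreated trajectory up to the time $\bar t$ at which $x=(R+1)/2$. On $[0,\bar t]$, the identity $\dot m=(1-1/x)|\dot x|$ gives $R-x\lesssim M$. In particular $M(\bar t)\gtrsim1$. By (3.1), $\dot M>0$ on this interval.

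By (1.1), points of $\mathcal D$ satisfy $|\sigma_0|\lesssim\sqrt h$ and $ke^{-1-h/k}\le ke^{\xi_0}\lesssim h$. Put $d_0(t)=x(t)e^{-\sigma_0}/S_*-1$, which is decreasing and $\asymp1$ on $[0,\bar t]$. The function

$$q(r_*)M(t)-ke^{\xi_0}d_0(t)$$

has a positive derivative. It is negative at $0$ if $\lambda$ is small, and positive at $\bar t$ if $h$ is small. Let $t_i$ be its zero and let $u=EC_{50}\,d_0(t_i)$. Both depend continuously on $(\sigma_0,\xi_0)$. Since $M(t_i)\lesssim h$, we have $x(t_i)=R-O(h)$, and item 1 follows.

Next, $z(t_i)/z(0)\gtrsim1/\lambda$ and $\dot z\le cRz$. For small $\lambda$ this gives $z(t_i)>z(0)$ and $t_i>2/(\delta(R-1))$. By (2.2), $\dot r\ge\delta(R-1)/2$ whenever $r\le1$ and $t<t_i$. So $r$ crosses $1$ exactly once before $t_i$, and $z$ first decreases and then increases. This proves item 2.

Finally, $E(t_i)\asymp\phi(\sigma_0)+k\phi(\xi_0)$. If $h\le\lambda$, (3.6) gives $E\lesssim\lambda h$ after $t_i$, and hence $|\sigma|\lesssim\sqrt h$. From (3.3) and $y(t_i)>0$ we get $y\ge-C\sqrt h$, so $\rho\le1+C\sqrt h$. Using $e^\xi\le1+\theta/2+C\phi(\xi)$ and $kd\,\phi(\xi)=(1+d)P$, we obtain

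$$z=\rho kd\,e^\xi\le(1+C\sqrt h)\Big(\frac{1+\theta/2}{1+\theta}+C\lambda\Big)h.$$

This is at most $h$ if first $\lambda$ and then $h$ are taken small. ∎

**Lemma 3.6 (Reachability).** Under the hypotheses of Lemma 3.5 there is a constant $\gamma>0$ with the following property. Suppose that

$$0<\eta_1\le\gamma h^{3/4},\qquad b\phi(\sigma_1)+k\eta_1\phi(\xi_1)\le\gamma h^{3/4}\eta_1.\tag{3.10}$$

Then one of the doses of Lemma 3.5 gives $(\sigma,\xi)=(\sigma_1,\xi_1)$ at the time $t_1>t_i$ at which $\eta=\eta_1$.

*Proof.* The map $\Psi:\mathcal D\to\mathbb R^2$ sending $(\sigma_0,\xi_0)$ to $(\sigma,\xi)(t_1)$ is continuous.

Take a point of $\partial\mathcal D$, so that $E(t_i)\asymp h$. By (3.7), $F\gtrsim\sqrt{h\eta}$ at all later times. Thus $F$ never vanishes. Fix $\alpha$ as in Lemma 3.3(2). Since $F(t_i)<\alpha\eta(t_i)$ and $F/\eta\to\infty$, there is a first time $t_a$ with $F=\alpha\eta$. That lemma gives

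$$\alpha^2\eta(t_a)^2\gtrsim h\,\eta(t_a)^{2/3},\qquad\text{that is,}\qquad\eta(t_a)\gtrsim h^{3/4}.$$

For small $\gamma$ we therefore have $t_1\ge t_a$. Then (3.7), with $s=t_a$ and $k$ small, gives

$$E(t_1)\gtrsim\eta(t_a)\,\eta_1\gtrsim h^{3/4}\eta_1.$$

Hence, for small $\gamma$, the loop $\Psi(\partial\mathcal D)$ avoids the convex set $\mathcal K$ of points satisfying the second inequality of (3.10). This set contains the origin.

The set $\mathcal D$ is compact and convex, with the origin in its interior. Evaluating $(\sigma,\xi)$ at time $t_i+s(t_1-t_i)$, for $0\le s\le1$, deforms $\partial\mathcal D$ into $\Psi(\partial\mathcal D)$ without meeting the origin. So $\Psi(\partial\mathcal D)$ winds once around the origin, and hence around every point of $\mathcal K$. It follows that $\mathcal K\subset\Psi(\mathcal D)$. ∎

## 4. Control

As in [4], the objectives are a small peak $H$ and a small gap $G$, preferably without rebounds.

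**Definition 4.1 (Rebounds).** A treatment has at least $N$ rebounds if there are times $t_f\le s_1<s_1'<\dots<s_N<s_N'$ with $\dot V(s_j)<0<\dot V(s_j')$ for all $j$.

Any renewed rise counts in this definition, whatever its size.

### 4.1. Minimizing the virus peak

**Theorem 4.2 (Peak floor).** There are constants $h_0,k_0,C>0$ such that:

1. For all $k,\epsilon>0$, every single interval treatment with $H\le h_0$ satisfies
$$H\ge(1-CH^{1/4})(R-1)k.$$
2. If $k\le k_0$ and $\beta\epsilon\le k/C$, there is a single dose with no rebound for which
$$H\le(1+C\sqrt k)(R-1)k,\qquad U_\infty=\Big(1-\frac kc\Big)\Big(1-\frac k\delta\Big)U^*.$$

*Proof.* **Lower bound.** Apply Lemma 3.4 with $h=H$. Put $\tau=H^{1/4}$ and $t=t_0+\tau/k$. Then $x(t)\le(1+C\sqrt H)(1+(R-1)e^{-\tau})$, so

$$x(t_0)-x(t)\ge(R-1)\tau(1-C\tau).$$

On the other hand, $|\dot x|=Sz$ gives $x(t_0)-x(t)\le(1+C\sqrt H)H\tau/k$. Comparing the two bounds proves item 1.

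**Construction.** Take $\theta=1$ and $h=2(R-1)k$, so that (3.9) holds. Let $v=z/(kd)=\rho e^\xi$. By (3.2) and (3.3),

$$\begin{aligned}
-\tfrac{\mathrm d}{\mathrm dt}(-\sigma)&=g\,(1-v),\\
-\tfrac{\mathrm d}{\mathrm dt}(1-v)&=cv\,y,\\
-\tfrac{\mathrm d}{\mathrm dt}\,y&=\delta S_*\tfrac{e^\sigma-1}{\sigma}\,(-\sigma)+(\delta-k+cr)\,y.
\end{aligned}$$

In reversed time, the vector $(-\sigma,1-v,y)$ thus solves a linear system with nonnegative coefficients. Both the nonnegative and the nonpositive orthant are therefore invariant backward in time.

For each sufficiently small $\eta_1$, Lemma 3.6 provides a dose with $\sigma(t_1)=\xi(t_1)=0$. At $t_1$ the vector equals $(0,1-\rho,y)$, which lies in one of these two orthants. Since $y(t_i)>0$, it is nonnegative on all of $[t_i,t_1]$.

Let $\eta_1\to0$ and take a convergent subsequence in $\mathcal D$. The limiting dose satisfies

$$\sigma\le0,\qquad v\le1,\qquad y\ge0\qquad\text{on }[t_i,\infty).$$

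Then $\dot y\le0$, so $\dot z/z=cy-k$ is nonincreasing and there is no rebound. Next, $\sigma$ is nondecreasing. Its limit is $0$, since otherwise (3.3) would make $y$ negative. Hence $x_\infty=S_*$. Finally, $v\le1$ and Lemma 3.5 give $H\le kd(t_i)\le(1+C\sqrt k)(R-1)k$. ∎

By item 1, every treatment with $H\le h$ and $h$ small satisfies

$$(R-1)k\le2h.\tag{4.1}$$

Slow elimination therefore need not be assumed in the lower bounds that follow, because the cap implies it.

**Remark 4.3.** The dose in item 2 has $U(t_f)\approx U_0>U^*$ and $V(t_f)\approx0$. From such a state, the classification in [4, Section 5.1] predicts a second outbreak and a final value well below $U^*$. That classification evaluates $U_\infty$ as if the drug vanished at $t_f$. Theorem 4.2 shows that it does not extend to slowly eliminated drugs.

### 4.2. Maximizing the final value under a peak constraint

**Theorem 4.4 (Three-quarters law).** Fix $\theta\in(0,1]$. There are constants $h_0,C>0$ such that the following hold for $h\le h_0$.

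1. For all $k,\epsilon>0$, every single interval treatment with $H\le h$ satisfies
$$G\ge\exp\!\big(-Ch^{3/4}/k\big).$$
2. If $(1+\theta)(R-1)k\le h$ and $\beta\epsilon\le C^{-1}ke^{-h/k}$, there is a single dose with $H\le h$ and
$$G\le\exp\!\big(-C^{-1}h^{3/4}/k\big).$$

*Proof.* **Lower bound.** By (4.1) and Lemma 3.4, $E(t_0)\lesssim h$ and $(R-1)/2\le d(t_0)\le R-1$. Fix $\alpha$ small enough for Lemma 3.3(1), and such that $F\le\alpha\eta$ implies $|\sigma|\le\eta/4$. Let $\eta_1=Ah^{3/4}$, with $A$ a large constant. For small $h$ there is a time $t_1>t_0$ with $\eta(t_1)=\eta_1\le1/2$, and $F(t_0)<\alpha\eta(t_0)$.

Suppose that $F$ first reaches $\alpha\eta$ at a time $t\le t_1$. Lemma 3.3(1) gives $\alpha^2\eta(t)^{4/3}\lesssim h$, which is false if $A$ is large. Hence $|\sigma(t_1)|\le\eta_1/4$. Since $|\ln S_*|\lesssim k\lesssim h$,

$$\ln x(t_1)=\sigma(t_1)+\ln S_*-\ln(1-\eta_1)\ge\eta_1/2.$$

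Thus $J(t_1)\ge\eta_1^2/8$. As $\ln(1+d(t_1))\le2\eta_1$, Property 2.2 gives

$$G\ge\min\Big\{\frac12,\ \frac{\eta_1}{\sqrt8}\,e^{-c\eta_1/k}\Big\}.$$

The prefactor is absorbed in the exponent because $h^{3/4}/k\gtrsim h^{-1/4}\gtrsim\ln(1/h)$.

**Construction.** Let $\eta_1=\gamma'h^{3/4}$, with $\gamma'$ a small constant. For small $h$ we have $k\le\eta_1\le1/2$. Choose

$$\sigma_1=\ln\frac{1-\eta_1}{S_*},\qquad \xi_1=-\frac{\eta_1}k.$$

Then $b\phi(\sigma_1)+k\eta_1\phi(\xi_1)\le C\eta_1^2$, with $C$ independent of $\gamma'$. So (3.10) holds when $\gamma'$ is small. The dose given by Lemma 3.6 has $H\le h$ and $x(t_1)=1$. By Property 2.2 and (3.2),

$$G^2\le2J(t_1)=2m(t_1)\le Ck\eta_1e^{-\eta_1/k}\le e^{-\eta_1/k}.\qquad∎$$

In particular, when $h$ is a fixed multiple of the floor, larger than one, and the inoculum is as in item 2, the optimal gap is $\exp(-\Theta(k^{-1/4}))$.

### 4.3. Avoiding rebounds

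Gaps this small can only be reached through many waves. The following theorem is proved in Appendix 2.

**Theorem 4.5 (Necessity of rebounds).** There are constants $h_0,C>0$ such that, for all $k,\epsilon>0$, every single interval treatment with $H\le h\le h_0$ and $G\le k/C$ has at least $C^{-1}h^{-1/2}$ rebounds.

The dose of Theorem 4.2(2) has no rebound and $G=1-S_*\le k(1/c+1/\delta)$. We therefore obtain:

**Corollary 4.6.** Fix $\theta\in(0,1]$. Let $h$ be small, $(1+\theta)(R-1)k\le h$ and $\beta\epsilon\le k/C$. Then the infimum of $G$ over single interval treatments with $H\le h$ and no rebound is $\asymp k$.

**Remark 4.7.** The lower bounds use the equality of the doses only through (3.8). They therefore also hold for any finite nondecreasing sequence of doses given with period $T$. They do not cover decreasing sequences, such as the two-step treatment of [4].

## 5. Numerical example

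Virtual patient A of [4] has $\beta=1.35\times10^{-7}$, $\delta=0.61$, $p=0.2$, $c=2.4$ and $U_0=4\times10^8$, so $R\approx7.38$. For a drug with $k=2$ day$^{-1}$, the peaks reported there are $7.73\times10^6$ for the Goldilocks dose and $2.57\times10^6$ for the two-step treatment.

Consider instead a long-acting drug with $k=0.02$ day$^{-1}$. The formulas for the dose of Theorem 4.2(2) give, to leading order,

$$u\approx6.4\,EC_{50},\qquad \max V\approx\frac{(R-1)k}{\beta}\approx9.4\times10^5,\qquad U_\infty\approx0.959\,U^*.$$

The price is an infection that decays on a time scale of $1/k=50$ days. These values only illustrate the formulas. We have not computed $k_0$, so the theorem does not certify them for this patient.

## 6. Conclusions and future works

We have determined what single interval treatments can achieve under a small cap on the viral load. For a sufficiently small inoculum and a freely timed first dose, the results are as follows.

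1. The least viral peak is asymptotic to $(R-1)k/\beta$ as $k\to0$. A single dose attains this value asymptotically, without rebound.
2. For caps exceeding this floor by a fixed factor, the least gap to $U^*$ is $\exp(-\Theta(h^{3/4}/k))$. No extension of the treatment makes it tend to zero.
3. For the same caps, the least gap without rebounds is of order $k$. A gap below a small multiple of $k$ forces at least a constant times $h^{-1/2}$ rebounds.

The constant in the exponent of Theorem 4.4 remains open, as do the corresponding laws for several decreasing dose levels and for inhibitors of viral production. Our constructions assume exact knowledge of the patient, and that of Theorem 4.4 passes through exponentially small viral loads. Stochastic extinction and a time-varying immune response would have to be included before drawing clinical conclusions.

## Appendix 1: Proof of Lemma 3.3

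We work on $[t_0,t]$, where $\ell\asymp k$. Note that $\eta(t_0)\asymp1$. Put $f=F/\eta\le\alpha$ and $\nu=g+kf+\omega$. By (3.7),

$$f(s)\lesssim\sqrt{\eta(t)/\eta(s)}+k\omega(s).$$

Since $k\,\mathrm ds\asymp-\mathrm d\eta/\eta$, it follows that

$$\int_{t_0}^t\nu\lesssim1.\tag{A.1}$$

As $F\le\alpha$ is small, $|\sigma|\lesssim F$. Together with (3.5), this gives

$$\sigma\dot\xi=b\rho\,\sigma(e^\sigma-1)=2K+O\big(E(F+\omega)\big).\tag{A.2}$$

For a $C^1$ function $Q$ to be chosen, set

$$Y=\eta^{-2/3}E,\qquad Z=\eta^{-2/3}\big(E-\tfrac13\ell Q\big).$$

We have $\dot\ell=\ell g$ and $\frac23E-P=\frac13(2K-P)$. So (3.4) and (3.5) give

$$\eta^{2/3}\dot Z=\frac\ell3\big(2K-P-\dot Q\big)+O\big(\nu(E+g)+k^2|Q|\big).\tag{A.3}$$

Each item follows from a choice of $Q$ whose derivative bounds $2K-P$ from the appropriate side.

**Item 1.** We have $ge^\xi\lesssim h$ and $g\lesssim h$. Choose a constant $A$ such that $L:=\ln(Ah/g)\ge\max(1,\xi)$. Note that $\dot L=\ell$. Take $Q=(\xi+1-L)\sigma$. By (3.2),

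$$\dot Q=\sigma\dot\xi-\ell\sigma-P-gL+g(1-\rho)e^\xi+g\rho(L-\xi)e^\xi.$$

The last term is nonnegative. Also $|\ell\sigma|\lesssim kF=fg\le g$, and $ge^\xi\le2(g+P)$ by (1.1). Using (A.2) and (3.5), we obtain

$$2K-P-\dot Q\le CgL+CE(F+\omega).$$

By (1.1) again, $k|Q|\lesssim f(E+gL)$.

Put $W=\eta^{-2/3}gL$. Since $k\lesssim h$ and $k\ln(Ah/k)\le Ah$,

$$W=k\eta^{1/3}\ln\frac{Ah}{k\eta}\lesssim h\,\eta^{1/4}.$$

For small $\alpha$ we have $|Z-Y|\le(Y+W)/2$, and so $Y\le2Z+W$. Then (A.3) yields

$$\dot Z\le C_1\nu Z+C_2(\nu+k)W.$$

Now $Z(t_0)\le C(E(t_0)+h)$, and $\int_{t_0}^t(\nu+k)W\lesssim h$ by (A.1) and $\int k\eta^{1/4}\lesssim1$. Gronwall's inequality gives $Z(t)\le C(E(t_0)+h)$. The same bound follows for $Y(t)$.

**Item 2.** Since $F(t_0)\ge\sqrt{\kappa k}$ and $k$ is small, (3.7) gives $E\gtrsim g$ on $[t_0,t]$. Let

$$\psi(s)=\frac{\phi(s)}{e^s-1}=1-\frac s{e^s-1},\qquad\psi(0)=0.$$

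This function is smooth, increasing and less than $1$, and $\psi(s)-\psi(-s)=s$. Hence $0\le\psi'\le1$ and $|\psi(s)|\le|s|$. Take $Q=\psi(\xi)\sigma$. Then

$$\dot Q=\psi'(\xi)\,\sigma\dot\xi-P+g\psi(\xi)e^\xi(1-\rho).$$

Here $\sigma\dot\xi\ge0$ and $g|\psi(\xi)|e^\xi\lesssim g+P\lesssim E$. By (A.2) and (3.5),

$$2K-P-\dot Q\ge-CE(F+\omega).$$

Moreover $k|Q|\lesssim f(g+P)\lesssim fE$. For small $\alpha$ this gives $Y/2\le Z\le2Y$, and (A.3) yields $\dot Z\ge-C\nu Z$. By (A.1), $Y(t)\gtrsim Y(t_0)\geq E(t_0)$. ∎

## Appendix 2: Proof of Theorem 4.5

Take $t_0$ from Lemma 3.4. By (4.1), that lemma and (3.6), we have $k\lesssim h$ and $E\lesssim h$ on $[t_0,\infty)$. We use two large constants, $\Lambda$ and $B$. They are fixed in this order, and $h_0$ is chosen last. The implied constants below depend on neither.

**A small gap requires energy.** Assume $G\le ke^{-cB}$. Let $t_2$ be the time in the washout at which $\eta=Bk$. For small $h$ we have $Bk\le1/2$ and $t_2\ge t_0+2/k$. Since $\ln(1+d(t_2))\le2Bk$, Property 2.2 gives

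$$J(t_2)\le G^2e^{2cB}\le k^2.$$

Hence $\ln x(t_2)\le\sqrt2\,k$, and

$$\sigma(t_2)=\ln x(t_2)-\ln S_*+\ln(1-Bk)\le-(B-C)k.$$

For large $B$ this gives $F(t_2)\gtrsim Bk$. By (3.6), $F\gtrsim Bk$ on all of $[t_0,t_2]$.

On the window $\mathcal W=[t_0+1/k,\,t_0+2/k]$ we have $g\asymp k$ and $\omega\le k$. So (3.5) gives $|y|+|1-\rho|\lesssim F$ there.

**The trajectory rotates.** On $\mathcal W$ we have $\phi(\xi)\lesssim E/k$ and $1+\phi(\xi)\lesssim h/k$. By (1.1), the variable $\zeta=k\xi/\sqrt h$ satisfies $|\zeta|\lesssim F$. Thus $0<\sigma^2+\zeta^2\lesssim E$. By (3.2) and (1.1),

$$\sigma\dot\xi-\xi\dot\sigma=\rho\big(b\sigma(e^\sigma-1)+g\xi(e^\xi-1)\big)-g\xi(1-\rho)\ge(\rho-C\sqrt h)E\gtrsim E.$$

The vector $(\sigma,\zeta)$ therefore rotates with angular velocity $\gtrsim k/\sqrt h$. The window has length $1/k$. So it contains $\gtrsim h^{-1/2}$ successive times $\tau_j$ at which $\xi=0$, and the signs of $\sigma(\tau_j)$ alternate.

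**Each rotation produces a rebound.** Let $\tau$ be one of these times and $F_\tau=F(\tau)$. Then $|\sigma(\tau)|\asymp F_\tau\gtrsim Bk$. On $[\tau,\tau+\Lambda]$, (3.5) and (3.6) give $F+|1-\rho|\lesssim F_\tau$. For small $h$, (3.2) then gives successively

$$|\xi|\le C\Lambda F_\tau\le1,\qquad|\dot\sigma|\lesssim k\Lambda F_\tau,\qquad \sigma/\sigma(\tau)\ge1/2$$

on this interval.

In (3.3), the coefficient $\delta-k+cr$ lies between $\delta/2$ and $\delta+cR$, and $|y(\tau)|\lesssim F_\tau$. For $\Lambda\ge1$, variation of constants gives

$$\operatorname{sgn}(\sigma(\tau))\;y(\tau+\Lambda)\ge\big(C^{-1}-Ce^{-\delta\Lambda/2}\big)F_\tau.$$

Fix $\Lambda$ so that the bracket is positive. Then fix $B$ so that the right side exceeds $k/c$. By (3.3), $\dot z(\tau+\Lambda)$ has the sign of $\sigma(\tau)$.

Thus $\dot V$ alternates in sign along the increasing sequence $\tau_j+\Lambda$, which gives $\gtrsim h^{-1/2}$ rebounds. ∎
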